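# Overlapping Categories in Imprecise Regression: Lower Bounds and Rate-Optimal Designs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Imprecise data; Least quantile of squares; Confidence regions; Survey design; Misclassification

## Abstract

Cattaneo and Wiencierz suggested that imprecise regression could become more informative if different respondents were shown different category schemes. We determine how much can be gained.

We consider precisely observed covariates and a ball of regression functions of fixed finite dimension. Each of $n$ respondents is randomly assigned one of $m$ schemes with at most $K$ categories, and answers incorrectly with probability at most $\varepsilon$. A confidence region must cover each minimizer of a residual quantile under every distribution. Its radius is measured at regular distributions, which have a bounded conditional density and a nondegenerate minimum. For $K\ge3$, the smallest radius over all designs and regions is of order

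$$\min\left\{1,\ \frac1{\sqrt{mK}}+\frac1{n^{1/3}}+\sqrt\varepsilon+\left(\frac{\varepsilon}{K}\right)^{1/4}+\left(\frac{\log^3n}{nK}\right)^{1/4}\right\}.$$

We also find the order for $K=2$, and show that no design brings the worst-case radius of the original method below the order $K^{-1/2}$. For sequentially chosen schemes and correct answers, we determine the optimal radius up to a factor of order at most $(\log n)^{1/3}$.

## 1. Introduction

Surveys often record a quantity such as income only through the category in which it falls. Likelihood-based Imprecise Regression (LIR), introduced by Cattaneo and Wiencierz [2], extends the method of least quantile of squares [14] to such data. It allows each observation to be incorrect with probability $\varepsilon$, and returns a set of undominated regression functions. In the income application of [2] this set was very large. The authors therefore proposed, at the end of their Section 4, to collect the data with many overlapping category schemes. They did not quantify the effect.

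Related work falls into two groups. The first concerns the collection of interval data. A fixed scheme generally identifies a regression function only partially [12], while randomized schemes can restore identification [3,6]. With two cut points drawn from a smooth density that is positive on the diagonal, a distribution function can be estimated at a point at rate $(n\log n)^{-1/3}$ [1,8]. Dyadic systems of intervals are used to estimate distribution functions in [4] and, from interval queries, in [5]. The second group concerns precise data. There the least median of squares estimator converges at rate $n^{-1/3}$ [10], and sample splitting yields uniformly valid confidence regions in cube-root problems [15]. To our knowledge, neither group gives lower bounds over all designs for the regression problem of [2].

We determine the optimal radius of a distribution-free confidence region for this problem, jointly in the sample size, the number of categories, the number of schemes, and the error probability. The covariates are precise, the regression functions form a finite-dimensional ball, and the radius is measured at the regular distributions of Subsection 2.2.

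With correct answers and a fixed number $K\ge3$ of categories, the optimal radius is of order $(\log^3n/n)^{1/4}$. Two ingredients are necessary to reach it. The analysis must use the random assignment of the schemes, which LIR does not. Moreover, some categories must be very narrow: shifting a fixed scheme, as in [3], cannot do better than $(\log n/n)^{1/6}$. When $\varepsilon\ge1/K$ and the errors may depend on the scheme, overlapping categories gain at most a constant factor.

Several tools are borrowed. The dyadic decomposition is that of [4,5], and the comparison with a pilot estimate follows [13,15]. We use the localization of [10], the mixture method of [9], and successive elimination [7]. The principle that coverage over a large model forces a large region at a smooth distribution appears in [11].

Section 2 describes the model. Section 3 contains the lower bounds and the constructions. Section 4 draws the consequences for the design of a questionnaire.

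## 2. Categorized data

A *scheme* is a partition of $\mathbb R$ into at most $K\ge2$ intervals, called categories. Their finite endpoints are the *cut points*, and each cut point belongs to the category on its left. A *design* assigns to each covariate value $x\in\mathcal X$ a probability distribution on schemes. It *uses $m$ schemes* if each of these distributions has at most $m$ support points. The value $m=\infty$ imposes no restriction.

Given a design and $\varepsilon\in[0,1]$, the *model* consists of all probability measures $P$ under which $(X_i,Y_i,S_i,Y_i^*)$, $i=1,\dots,n$, are independent copies of some $(X,Y,S,Y^*)$ with two properties:

- Given $(X,Y)$, the scheme $S$ is drawn from the design at $X$.
- The answer $Y^*$ is a category of $S$, and $P(Y\in Y^*)\ge1-\varepsilon$.

The second condition is assumption (1) of [2]. It lets the errors depend on $X$, $Y$ and $S$. The distribution of $(X,Y)$ is arbitrary. We observe only $(X_i,S_i,Y_i^*)$, and assume $n\ge2$.

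### 2.1. Honest regions

Let $\mathcal H$ be a $d$-dimensional space of bounded measurable functions on $\mathcal X$ containing the constants. Let $\|\cdot\|$ be the supremum norm, and let $\mathcal F=\{f\in\mathcal H:\|f\|\le B\}$ with $B\ge2$. For a fixed $p\in(0,1)$, define

$$N(f,r)=P(|Y-f(X)|\le r),\qquad Q_f=\min\{r:N(f,r)\ge p\}.$$

Since $|Q_f-Q_g|\le\|f-g\|$, the residual quantile $Q_f$ has a minimizer in $\mathcal F$.

Fix $\alpha\in(0,1/2)$. A possibly randomized region $\widehat{\mathcal C}\subseteq\mathcal F$ is *honest* if $P(f^*\in\widehat{\mathcal C})\ge1-\alpha$ for every $P$ in the model and every minimizer $f^*$ under $P$.

### 2.2. Regular distributions

Fix $\kappa\ge1$. We call $P$ *regular* if there are $f_0\in\mathcal F$ and $q\in(0,\kappa]$ such that the following hold for all $f\in\mathcal F$ and $r\ge0$.

**(R1)** Given $X$, the variable $Y$ has a density bounded by $\kappa$.

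**(R2)** $\kappa^{-1}\|f-f_0\|^2-\kappa(r-q)^2\le N(f_0,r)-N(f,r)\le\kappa\|f-f_0\|^2+\kappa(r-q)^2$.

**(R3)** $N(f,r)\le p-(q-r)/\kappa$ if $r\le q$, and $N(f_0,r)\ge p+\min\{r-q,1\}/\kappa$ if $r\ge q$.

Then $f_0$ is the unique minimizer and $Q_{f_0}=q$. A region *has radius $\delta$* if, for every regular $P$ in the model,

$$P\big(\|f-f_0\|\le\delta\text{ for all }f\in\widehat{\mathcal C}\big)\ge1-\alpha.$$

**Example 1.** Let $\mu$ be a distribution on $\mathcal X$ with $\int f^2d\mu>0$ for all nonzero $f\in\mathcal H$. For $\theta\in[-1,1]$, let $G_\theta$ be the measure with correct answers, $X\sim\mu$, and $Y=\theta+Z$. Here $Z$ is independent of $X$, with standard normal density $\varphi$ and distribution function $\Phi$. Put $f_0=\theta$ and $q=\Phi^{-1}((1+p)/2)$.

The function $h_r(u)=P(|Z|\le r)-P(|Z-u|\le r)$ is even, and it is positive when $r>0$ and $u\ne0$. Moreover, $h_r''(0)=2r\varphi(r)$ and $|h_r''|\le1/2$. Hence

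$$0\le h_r(u)\le u^2/4,\tag{1}$$

and by compactness $h_r(u)/u^2$ is bounded away from zero for $0<|u|\le2B$ and $|r-q|\le q/2$. Since all norms on $\mathcal H$ are equivalent, (R2) holds for large $\kappa$. So do (R1) and (R3), because $N(f,r)\le N(\theta,r)=2\Phi(r)-1$.

From now on, $\kappa$ is large enough for all $G_\theta$ to be regular. Positive constants $c,C$ may change from line to line. They depend only on $p,\alpha,d,B,\kappa$, and in particular not on $n,K,m,\varepsilon$.

## 3. Regression

Define

$$\Delta=\begin{cases}(mK)^{-1/2}+n^{-1/3}+\varepsilon^{1/2}+\left(\dfrac\varepsilon K\right)^{1/4}+\left(\dfrac{\log^3n}{nK}\right)^{1/4}&\text{if }K\ge3,\\[3mm] m^{-1/2}+\varepsilon^{1/4}+\left(\dfrac{\log n}{n}\right)^{1/6}&\text{if }K=2.\end{cases}$$

Theorems 1 and 2 show that $\min\{\Delta,1\}$ is the order of the optimal radius.

### 3.1. Perturbations of the normal model

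Let $q$ be as in Example 1, let $c_0=\varphi(q+1)/2$, and let $0<\delta\le\delta_0$ for a sufficiently small constant $\delta_0$. With $\Lambda=\frac12\log(1/\delta)$, define the *wide*, *narrow* and *logarithmic bumps*

$$\psi(z)=9\delta(\delta-|z|)_+,\qquad \psi(z)=(9\delta^2-c_0|z|)_+,\qquad \psi(z)=\frac{9\delta^2}{\Lambda}\min\Big\{\Lambda,\log_+\frac{\delta^{3/2}}{|z|}\Big\}.$$

The last is the classical truncated logarithm of potential theory, and its slope is at most $9/\Lambda$. Each bump is nonnegative, is $c_0$-Lipschitz, equals $9\delta^2$ at zero, and vanishes outside $[-\delta,\delta]$. The last two vanish outside $[-\delta^{3/2},\delta^{3/2}]$.

For $t\in[3\delta,4\delta]$, the function $\Phi_t(z)=\Phi(z)+\psi(z-q-t)$ is therefore a distribution function with density at least $\varphi/2$. Let $G_{\theta,t}$ be defined like $G_\theta$, with $\Phi_t$ in place of $\Phi$.

**Lemma 1.** *Let $\Omega$ be an event determined by $(X,S)$, of probability at least $1/2$. Suppose that, given $(X,S)$, the distribution function of $Y-\theta$ is $\Phi_t$ on $\Omega$ and $\Phi$ otherwise. Then $N(\theta+t,q)>p$, and every minimizer $f^*$ satisfies $\|f^*-\theta\|>\delta$.*

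**Proof.** By (1), $N(\theta+t,q)\ge p-4\delta^2+9\delta^2/2>p$. Continuity gives $Q_{\theta+t}<q$. If $\|f-\theta\|\le\delta$ and $r<q$, then the band of half-width $r$ around $f$ lies below $\theta+q+\delta$, where nothing was changed. Thus $N(f,r)\le2\Phi(r)-1<p$, and $Q_f\ge q$. □

For a scheme $S$, let $I_S(\theta,t)$ be the $\chi^2$-divergence of the category probabilities under $G_{\theta,t}$ from those under $G_\theta$. With $\psi(\pm\infty)=0$, put

$$J_S(u)=\sum_{(a,a']\in S}\frac{(\psi(a'-u)-\psi(a-u))^2}{\min\{a'-a,1\}}.$$

**Lemma 2.** *We have $I_S(\theta,t)\le CJ_S(\theta+q+t)$. Moreover, $\int_{\mathbb R} J_S(u)\,du\le CJ$ in each of the following cases:*

*(i) the bump is logarithmic and $J=K\delta^4/\Lambda^2$;*

*(ii) the bump is narrow, all bounded categories have length at least $w\in(0,1]$, and $J=K\delta^6/w$.*

**Proof.** A category whose probability changes has an endpoint in $[\theta+q,\theta+q+1]$. Its probability under $G_\theta$ is therefore at least $\varphi(q+2)\min\{a'-a,1\}$. This gives the first claim.

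For every category, the integral of the numerator is at most $4\int\psi^2$. This is at most $C\delta^6$ for the narrow bump, which proves (ii). For the logarithmic bump it is at most $C\delta^4/\Lambda^2$, which covers categories of length at least 1.

The logarithmic bump is a $(9\delta^2/\Lambda)$-Lipschitz function of $\log|z|$. For a category of length $h<1$ we thus obtain

$$\frac1h\int(\psi(z+h)-\psi(z))^2dz\le\frac{81\delta^4}{\Lambda^2}\int\log^2\Big|1+\frac1z\Big|\,dz.$$

The last integral is finite. Summing over the categories proves (i). □

### 3.2. Determination of lower bounds

**Theorem 1.** *Suppose that a design uses $m$ schemes with at most $K$ categories, and that an honest region has radius $\delta$. Then $\delta\ge c\min\{\Delta,1\}$. If all bounded categories have length at least $w\in(0,1]$, then also*

$$\delta\ge c\left(\frac{w\log n}{nK}\right)^{1/6}.\tag{2}$$

*Both bounds hold even if the radius is required only at the measures $G_\theta$, $\theta\in[-1,1]$.*

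**Proof.** We may assume $0<\delta\le\delta_0$. Consider the event that $\widehat{\mathcal C}$ lies within distance $\delta$ of $\theta$. It has probability at least $1-\alpha$ under $G_\theta$. By honesty, it has probability at most $\alpha$ under each measure in the model to which Lemma 1 applies. For any mixture $\bar P$ of such measures, the total variation distance between the laws of the observed sample therefore satisfies

$$\mathrm{TV}(G_\theta,\bar P)\ge1-2\alpha.\tag{3}$$

In the first three steps we take $t=3\delta$.

*Sample size.* For the wide bump, the $\chi^2$-divergence of one precise observation is at most $C\int(\psi')^2\le C\delta^3$. The observed sample is a randomized function of the precise sample. Hence (3) requires $e^{Cn\delta^3}-1\ge c$, so that $\delta\ge cn^{-1/3}$.

*Number of schemes.* Use the narrow bump. Its translate to $\theta+q+t$ has a support of length $C\delta^2$. Let $\Omega$ be the event that none of the at most $mK$ cut points available at $X$ lies in this support. The probability of the complement, averaged over $\theta\in[-1,1]$, is at most $CmK\delta^2$.

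If this is at most $1/2$, then Lemma 1 applies for some $\theta$. The resulting measure belongs to the model, because $\Omega$ depends only on $X$. It has the same observed law as $G_\theta$, contradicting (3). Thus $\delta\ge c(mK)^{-1/2}$.

*Incorrect answers.* Use the narrow bump again. The total variation distance between single observations under $G_\theta$ and $G_{\theta,t}$ is at most $\frac12\int|\psi'|=9\delta^2$. It is also at most

$$E\sum_{a\text{ cut point of }S}\psi(a-\theta-q-t),$$

whose average over $\theta$ is at most $K\int\psi\le CK\delta^4$.

Suppose that $\min\{9\delta^2,CK\delta^4\}\le\varepsilon$, and choose $\theta$ for which the distance is at most $\varepsilon$. Draw $(X,Y,S)$ from $G_{\theta,t}$. Given $(X,S)$, couple the correct category maximally with an answer distributed as under $G_\theta$. The resulting measure belongs to the model and contradicts (3). Hence $\delta\ge c\varepsilon^{1/2}$ and $\delta\ge c(\varepsilon/K)^{1/4}$.

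*Number of categories.* Consider either case of Lemma 2. Choose $M\ge\delta^{-1/2}/3$ points $t_j\in[3\delta,4\delta]$ with spacing $3\delta^{3/2}$. The law of $S$ does not depend on $\theta$. By Lemma 2, the average of $EI_S(\theta,t_j)$ over $\theta$ and $j$ is thus at most $CJ$. For some $\theta$, at least $M/2$ indices therefore satisfy $EI_S(\theta,t_j)\le2CJ$. Let $\bar P$ be the uniform mixture of the corresponding $G_{\theta,t_j}$.

Let $\ell_j$ be the likelihood ratio of one observation with respect to $G_\theta$, and put $\psi_j=\psi(\cdot-\theta-q-t_j)$. For $j\ne k$, the functions $\psi_j$ and $\psi_k$ have disjoint supports. On each category $(a,a']$, the product of the two changes in probability is then

$$-\psi_j(a)\psi_k(a')-\psi_j(a')\psi_k(a)\le0.$$

So under $G_\theta$ we have $0\le E\ell_j\ell_k\le1$ for $j\neq k$, while $E\ell_j^2\le1+CJ$ for the chosen indices. It follows that

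$$\chi^2(\bar P,G_\theta)\le\frac2Me^{CnJ}\le6\delta^{1/2}e^{CnJ}.$$

For small $\delta_0$, inequality (3) now forces $nJ\ge c\log(1/\delta)$. In the two cases this reads

$$nK\delta^4\ge c\log^3(1/\delta)\qquad\text{and}\qquad nK\delta^6\ge cw\log(1/\delta).$$

If $\delta\le n^{-1/8}$, these give $\delta\ge c(\log^3n/(nK))^{1/4}$ and (2). If $\delta>n^{-1/8}$, both bounds are immediate. Finally, for $K=2$ there are no bounded categories, so (2) applies with $w=1$. □

LIR allows the coarsening to be informative, and so cannot use the random assignment. It obeys a stronger lower bound.

**Corollary 1.** *Let $\varepsilon<\min\{p,1-p\}$, and apply LIR with any fixed cutoff point to the data $\{X_i\}\times Y_i^*$. For every design with at most $K$ categories there is a $\theta\in[-1,1]$ such that, under $G_\theta$, the constant function $\theta+cK^{-1/2}$ is undominated with probability tending to 1 as $n\to\infty$.*

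**Proof.** Use the narrow bump with $t=3\delta$, where $\delta$ is a small constant multiple of $K^{-1/2}$. Let $\Omega$ be the event that $S$ has no cut point in the support of the translated bump. By averaging, it has probability at least $1/2$ for some $\theta$. Lemma 1 gives a second distribution with correct answers and the same observed law as $G_\theta$, under which $N(\theta+t,q')>p$ for some $q'<q$.

By [2, Corollary 2], the endpoints of the LIR interval $\mathcal C_f$ for the residual quantile of $f$ enclose the $\lceil pn\rceil$-th smallest residual of every compatible precise sample. The second distribution thus shows that $\inf\mathcal C_{\theta+t}\le q'$ with probability tending to 1.

Under $G_\theta$, these sample quantiles converge to $Q_g\ge q$ for each $g$. The convergence is uniform, because they are 1-Lipschitz on the compact set $\mathcal F$. Hence $\inf_g\sup\mathcal C_g>q'$ with probability tending to 1, and then no $g$ dominates $\theta+t$. □

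### 3.3. Construction of overlapping categories

The following design divides the respondents into three groups. Half of them see a common coarse scheme. A quarter are spread equally over scales, which controls the variance. A quarter are spread equally over schemes, which limits the effect of incorrect answers.

**Lemma 3.** *Let $0<\tau\le T$ and $b=8+96T/(K\tau)$. Put $v=(T/K)\log^2(eT/\tau)$ if $K\ge3$, and $v=T/\tau$ if $K=2$. There are a design, not depending on $x$ and using at most $\max\{1,24T/(K\tau)\}$ schemes, a function $\xi(S)\in[0,2]$, and functions $H_u(S,Y^*)\in[0,b]$ for $|u|\le T$, such that with correct answers:*

*(i) $E(H_u\mid X,Y)=\mathbf 1\{Y\le u'\}$ for some $u'\in(u-\tau,u]$;*

*(ii) under (R1), $E\big((H_u-\xi\mathbf 1\{Y\le u\})^2\mid X\big)\le Cv$.*

**Proof.** Let $K\ge3$ and $k=K-2$. Let $L\ge0$ be the smallest integer with $2T/(k2^L)\le\tau$. If $L\ge1$, minimality and $k\ge K/3$ give $2^{L+1}<24T/(K\tau)$.

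At level $l=0,\dots,L$, divide $(-T,T]$ into $k2^l$ equal intervals, and group them into $2^l$ blocks of $k$ consecutive intervals. Each block, with the two remaining half-lines, is a scheme. There are $2^{L+1}-1$ schemes in total. The scheme of level 0 gets probability $\pi_0=1/2$, or $\pi_0=1$ if $L=0$. Each scheme of level $l\ge1$ gets probability

$$\pi_l=\frac1{4L2^l}+\frac1{4(2^{L+1}-2)}.$$

Let $u_l$ be the largest cut point of level $l$ not exceeding $u$. Then $(u_{l-1},u_l]$ is either empty or a category of exactly one scheme, which has level $l$. Put $\xi=\pi_0^{-1}\mathbf 1\{S\text{ has level }0\}$ and

$$H_u=\xi\,\mathbf 1\{Y^*\subseteq(-\infty,u_0]\}+\sum_{l=1}^L\pi_l^{-1}\mathbf 1\{Y^*=(u_{l-1},u_l]\}.$$

At most one term is nonzero, so $H_u\le2^{L+3}\le b$. Averaging over $S$ gives (i) with $u'=u_L$. The expectation in (ii) is at most

$$2\kappa\frac{2T}{k}+\sum_{l=1}^L4L2^l\,\kappa\frac{2T}{k2^l}\le\frac{CT(L+1)^2}{K}\le Cv.$$

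For $K=2$, choose the cut point uniformly among the $k'\le3T/\tau$ points of $(-T+\tau\mathbb Z)\cap[-T,T]$. Let $u'$ be the largest of them not exceeding $u$. Then $\xi=0$ and $H_u=k'\mathbf 1\{Y^*=(-\infty,u']\}$ have the required properties. □

We now turn these functions into estimates of $N(f,r)$. Put $R=B+\kappa+1$ and $T=B+R+1$, and let $\tau\le1/3$. Fix a $\tau$-net of $\mathcal F$ with at most $(1+2B/\tau)^d$ elements, and let $\tilde f$ be a net element nearest to $f$. For $r\in[0,R]$, let $\tilde r=\tau\lfloor r/\tau\rfloor$ and $r^\pm=(\tilde r\pm3\tau)_+$. Define

$$A^\pm_{f,r}=H_{\tilde f(X)+r^\pm}-H_{\tilde f(X)-r^\pm},\qquad U_{f,r}=\xi\,\mathbf 1\{|Y-f(X)|\le r\}.$$

There are at most $(C/\tau)^{d+1}$ distinct statistics $A^\pm_{f,r}$. The variables $U_{f,r}$ are unobserved and serve only in the proofs.

With correct answers, $E(A^\pm_{f,r}\mid X,Y)$ lies between the indicators of the bands around $\tilde f$ with half-widths $r^\pm-\tau$ and $r^\pm+\tau$. An incorrect answer changes $A^\pm_{f,r}$ by at most $2b$. So for every $P$ in the model,

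$$EA^+_{f,r}\ge N(f,r)-2b\varepsilon,\qquad EA^-_{f,r}\le N(f,r-\tau)+2b\varepsilon,\qquad E(A^\pm_{f,r})^2\le2b+b^2\varepsilon.\tag{4}$$

In particular, if $f^*$ is a minimizer and $r^*=Q_{f^*}\le R$, then

$$EA^+_{f^*,r^*}+2b\varepsilon\ \ge\ p\ \ge\ EA^-_{g,r^*}-2b\varepsilon\qquad\text{for all }g\in\mathcal F.\tag{5}$$

Under (R1), Lemma 3 also gives

$$|EA^\pm_{f,r}-N(f,r)|\le C(\tau+b\varepsilon),\qquad E(A^\pm_{f,r}-U_{\tilde f,\tilde r})^2\le C(v+\tau+b^2\varepsilon).\tag{6}$$

### 3.4. Determination of confidence regions

We use two standard facts about the average $\mathbb P$ over $\nu$ independent and identically distributed observations.

First, let $|A|\le b$ and $x\ge1$. Bernstein's inequality, applied to $A$ and $A^2$, shows that with probability at least $1-4e^{-x}$,

$$|\mathbb PA-EA|\le C\sqrt{\frac{x\min\{EA^2,\mathbb PA^2\}}\nu}+\frac{Cbx}\nu,\qquad \mathbb PA^2\le2EA^2+\frac{Cb^2x}\nu.\tag{7}$$

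Second, a finite class of functions with envelope $F$ and VC-subgraph dimension at most $V$ satisfies

$$E\sup_A|\mathbb PA-EA|\le C_V\,(EF^2/\nu)^{1/2},\tag{8}$$

where $C_V$ depends only on $V$ [16, Theorems 2.6.7 and 2.14.1].

**Theorem 2.** *For all $n,K,m,\varepsilon$ there is a design using $m$ schemes with at most $K$ categories, and an honest region of radius $C\min\{\Delta,1\}$. The design does not depend on the covariates.*

**Proof.** Write $\delta=\Delta$. If $\delta$ exceeds a small constant, take $\widehat{\mathcal C}=\mathcal F$. Otherwise use the construction above with $\tau=24T\delta^2$. It needs at most $\max\{1,1/(K\delta^2)\}\le m$ schemes and yields at most $n^C$ statistics. Moreover, $b=8+4/(K\delta^2)$, and $v\le C(\log^2n)/K$ if $K\ge3$. With $\lambda=(\log n)/n$, both cases of the definition of $\Delta$ give

$$1/n\le\delta^3,\qquad b(\varepsilon+\lambda)\le C\delta^2,\qquad(v+\tau)\lambda\le C\delta^4.\tag{9}$$

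Split the sample into two halves, with averages $\mathbb P_1$ and $\mathbb P_2$. By (4), (7), (9) and a union bound, there is a constant $C_1$ such that the event

$$\Omega_1=\big\{|\mathbb P_1A^\pm_{f,r}-EA^\pm_{f,r}|+2b\varepsilon\le C_1\delta\ \text{ for all }f,r\text{ and both signs}\big\}$$

has probability at least $1-\alpha/2$ under every $P$ in the model.

*The region.* Let

$$\widehat R=\Big\{r\in[0,R]:\ \max_g\mathbb P_1A^+_{g,r}\ge p-C_1\delta,\ \ \max_g\mathbb P_1A^-_{g,r}\le p+C_1\delta\Big\}.$$

If $\widehat R$ is empty or $\mathbb P_1A^-_{0,R}\le p+1/(2\kappa)$, stop and output $\mathcal F$. Otherwise use the first half to choose $\hat r\in\widehat R$ and a maximizer $\hat g$ of $\mathbb P_1A^-_{g,\hat r}$. Let $\widehat{\mathcal C}$ consist of all $f$ such that, for some $r\in\widehat R$, the statistic $D=A^+_{f,r}-A^-_{\hat g,r}$ satisfies

$$\mathbb P_2D\ge-C_2\big(\delta^2+(\mathbb P_2D^2/n)^{1/2}\big).\tag{10}$$

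*Honesty.* Suppose that $\Omega_1$ holds and the procedure does not stop. Then (4) gives $N(0,R)\ge p$, so $r^*\le R$. By (5), $r^*\in\widehat R$.

Condition on the first half. The statistic $D$ belonging to $(f^*,r^*)$ has $ED\ge-4b\varepsilon$, again by (5). By (7) and (9), it satisfies (10) with probability at least $1-\alpha/2$ if $C_2$ is large. The region is therefore honest.

*A uniform bound.* Now let $P$ be regular. Then $N(0,R)\ge N(f_0,q+1)\ge p+1/\kappa$. On $\Omega_1$, inequalities (5) and (6) show that $q\in\widehat R$ and that the procedure does not stop. By (6) and (R3), every $r\in\widehat R$ satisfies $|r-q|\le C_3\delta$.

Put $s(f)=\max\{\|f-f_0\|,\delta\}$ and $W=A^\pm_{f,r}-U_{f_0,q}$. We claim that with probability at least $1-\alpha/2$,

$$|\mathbb P_jW-EW|+(\mathbb P_jW^2/n)^{1/2}\le C\delta\,s(f)\tag{11}$$

for $j=1,2$, both signs, all $f$, and all $r$ with $|r-q|\le C_3\delta$.

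Write $W=W'+W''$, where $W'=A^\pm_{f,r}-U_{\tilde f,\tilde r}$ and $W''=U_{\tilde f,\tilde r}-U_{f_0,q}$. By (6), (7), (9) and a union bound, with probability at least $1-\alpha/6$,

$$|\mathbb P_jW'-EW'|\le C\sqrt{(v+\tau+b^2\varepsilon)\lambda}+Cb\lambda\le C\delta^2.$$

Each band is the intersection of two sets of the form $\{h\ge0\}$, with $h$ in a fixed space of dimension $d+1$. Hence the VC-subgraph dimension of the functions $W''$ is bounded in terms of $d$. Those with $s(f)\le2^i\delta$ have the envelope

$$2\cdot\mathbf 1\big\{\big||Y-f_0(X)|-q\big|\le C2^i\delta\big\},$$

whose second moment is at most $C2^i\delta$. For this subclass, the right side of (8) is at most $C(2^i\delta/n)^{1/2}\le C2^{i/2}\delta^2$. Summing over the shells $2^{i-1}\delta<s(f)\le2^i\delta$ gives

$$E\sup_{f,r}\frac{|\mathbb P_jW''-EW''|}{\delta\,s(f)}\le C\sum_{i\ge0}2^{-i/2}\le C.$$

By Markov's inequality, these suprema are bounded by a constant for $j=1,2$ with probability at least $1-\alpha/6$.

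Finally, $EW^2\le C(s(f)+v+b^2\varepsilon)$. By (7), (9) and a union bound, with probability at least $1-\alpha/6$,

$$\mathbb P_jW^2/n\le C\big(s(f)+v+b^2(\varepsilon+\lambda)\big)/n\le C\delta^2s(f)^2.$$

This proves (11).

*The radius.* Assume $\Omega_1$ and (11). The variable $U_{f_0,q}$ cancels in differences. Together with (6), this gives, for $r\in\widehat R$ and any signs,

$$\big|\mathbb P_j(A^\pm_{f,r}-A^\pm_{g,r})-N(f,r)+N(g,r)\big|\le C\delta\,(s(f)+s(g)).$$

The choice of $\hat g$ therefore implies $N(f_0,\hat r)-N(\hat g,\hat r)\le C\delta s(\hat g)$. By the left side of (R2), $s(\hat g)^2\le C\delta s(\hat g)$, so $s(\hat g)\le C\delta$.

If $(f,r)$ satisfies (10), then the last display and (11) yield $N(\hat g,r)-N(f,r)\le C\delta s(f)$. The right side of (R2) gives $N(f_0,r)-N(\hat g,r)\le C\delta^2$. Adding these inequalities and using the left side of (R2), we obtain $s(f)\le C\delta$. □

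### 3.5. Sequential designs

In a *sequential design*, $S_i$ may depend on $X_i$, the earlier observations, and independent recorded randomness. The pairs $(X_i,Y_i)$ remain independent and identically distributed. We assume correct answers and do not restrict the number of schemes. Honesty and radius are defined as before. Put

$$(\Delta',a)=\begin{cases}\big(n^{-1/3}+(\log^2n/(nK))^{1/3},\ 3\big)&\text{if }K\ge3,\\ \big(n^{-1/5},\ 5\big)&\text{if }K=2.\end{cases}$$

**Theorem 3.** *Let $\varepsilon=0$. Under every sequential design with at most $K$ categories, an honest region of radius $\delta$ satisfies $\delta\ge c\Delta'$. Some such design admits an honest region of radius $C\Delta'(\log n)^{1/a}$.*

**Proof.** *Lower bound.* Inequality (3) and the bound $\delta\ge cn^{-1/3}$ remain valid. Category probabilities under $G_{0,t}$ are at least half of those under $G_0$. The chain rule therefore bounds the Kullback–Leibler divergence between the observed samples by

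$$\mathrm{KL}(G_0\,\|\,G_{0,t})\le2E_{G_0}\sum_{i=1}^nI_{S_i}(0,t).$$

By Lemma 2, its average over $t\in[3\delta,4\delta]$ is at most $CnJ/\delta$. Pinsker's inequality and (3) give $nJ\ge c\delta$. The logarithmic bump yields $nK\delta^3\ge c\log^2(1/\delta)$, and we conclude as in Theorem 1. For $K=2$, the narrow bump yields $n\delta^5\ge c$.

*Construction.* Put $\delta=\Delta'(\log n)^{1/a}$. We may assume $n$ large. Use half of the respondents, with a single cut point at $-R$ or $R$, to estimate $P(-R<Y\le R)$ within $1/(4\kappa)$ with probability at least $1-1/n$. If the estimate is at most $p+1/(2\kappa)$, output $\mathcal F$. When the estimate has the stated accuracy, we continue if $P$ is regular, and only if $r^*\le R$.

Start with $\mathcal Z=\mathcal F\times[0,R]$ and $\rho=2B+R$, using the distance $\|f-f'\|+|r-r'|$. Whenever $\mathcal Z$ is empty, its diameter exceeds $\rho$, or $\rho<C_5\delta$, stop and output its projection on $\mathcal F$. Otherwise perform the following stage with $\nu=\lceil C_4n(\delta/\rho)^a\rceil$ new respondents, and halve $\rho$. For $C_5$ large in terms of $C_4$, the remaining respondents suffice.

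Choose $(f_c,r_c)\in\mathcal Z$. Apply Lemma 3 with $T=3\rho$ and $\tau=\eta\rho^2$, where the constant $\eta$ is small enough that $5\tau\le\rho$. A fair coin decides whether the respondent's scheme is translated by $f_c(X)+r_c$ or by $f_c(X)-r_c$.

For $f$ and $r$ in the two projections of $\mathcal Z$, define $A^\pm_{f,r}$ as before, with one change. The term for the upper edge uses the first translation, and the term for the lower edge uses the second. Each term is doubled when its translation is selected and is zero otherwise. All arguments lie in the translated intervals, and the bounds on expectations in (4)–(6) remain valid.

For a statistic $A$, let

$$e(A)=C\sqrt{(\mathbb PA^2)(\log n)/\nu}+Cb(\log n)/\nu.$$

By (7), with probability at least $1-1/n$, we have $|\mathbb PA-EA|\le e(A)$ for all the statistics and their pairwise differences. On the same event we may assume the second inequality of (7), with $x=C\log n$. Retain $(f,r)\in\mathcal Z$ if, for every $g$ in the projection of $\mathcal Z$, the statistics $A=A^+_{f,r}$ and $A'=A^-_{g,r}$ satisfy

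$$\mathbb PA\ge p-e(A),\qquad\mathbb PA'\le p+e(A'),\qquad\mathbb P(A-A')\ge-e(A-A').\tag{12}$$

On this event, (5) shows that $(f^*,r^*)$ is retained. There are at most $C\log n$ stages, so the region is honest for large $n$.

*The radius.* Let $P$ be regular. Lemma 3 gives second moments at most $C(1+v)$ for the statistics, and at most $C(\rho+v)$ for their differences. With $C_\eta$ depending also on $\eta$, we have $b\le C_\eta/\rho$. Moreover, $v\le C_\eta\rho(\log^2n)/K$ if $K\ge3$, and $v\le C_\eta/\rho$ if $K=2$.

For $C_4$ large in terms of $\eta$, the first two tolerances in (12) are therefore at most $\eta\rho$, and the third is at most $\eta\rho^2$. Since $(f_0,q)$ has been retained, we may take $g=f_0$. The first two conditions, with (6) and (R3), give $|r-q|\le C\eta\rho$. The third, with (6) and (R2), gives $\|f-f_0\|^2\le C\eta\rho^2$.

Here $C$ does not depend on $\eta$. For small $\eta$, the retained set thus has diameter at most $\rho/2$. The procedure continues until $\rho<C_5\delta$, and its output lies within distance $C_5\delta$ of $f_0$. □

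## 4. Example of application

Consider the planning of an income question as in [2], with age observed precisely in a bounded range and $\mathcal H$ the space of quadratic polynomials. For correct answers, Theorems 1–3 give the following orders.

| Design | Optimal radius for fixed $K\ge3$ | Categories needed for radius $O(n^{-1/3})$ |
|---|---|---|
| One scheme | constant | $n^{2/3}$ |
| Any number of schemes, category lengths at least $c/K$ | at least $(\log n/n)^{1/6}$ | at least $(n\log n)^{1/2}$ |
| Any number of arbitrary schemes | $(\log^3n/n)^{1/4}$ | $n^{1/3}\log^3n$ |
| Sequential | between $(\log^2n/n)^{1/3}$ and $(\log^3n/n)^{1/3}$ | at least $\log^2n$ |

For $K\ge3$ and $\varepsilon=0$, a number of schemes of order $1+\sqrt{n/(K\log^3n)}$ is necessary and sufficient to come within a constant factor of the best nonsequential radius.

With incorrect answers, some indetermination remains as $n\to\infty$. Its order is $\varepsilon^{1/2}+K^{-1/2}$ for one scheme, and $\varepsilon^{1/2}+(\varepsilon/K)^{1/4}$ for arbitrarily many randomly assigned schemes. Overlapping categories thus replace $K^{-1/2}$ by its geometric mean with $\varepsilon^{1/2}$. If $\varepsilon\ge1/K$, a single scheme is optimal up to a constant factor at every sample size.

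## 5. Conclusion

For precise covariates and a finite-dimensional ball of regression functions, we determined the smallest radius that an honest region can have at regular distributions under randomly assigned category schemes. The bounds agree up to constants in $n$, $K$, $m$ and $\varepsilon$, including the logarithmic factors. They show that the proposal of [2] can remove the indetermination caused by categorization when the answers are correct, provided that the analysis uses the random assignment.

We have not optimized the constants or tracked their dependence on the dimension. For sequential designs, a gap of $(\log n)^{1/3}$ remains when $K\ge3$, and of $(\log n)^{1/5}$ when $K=2$. The case of categorized covariates is also left open.

## References

[1] L. Birgé, Interval censoring: a nonasymptotic point of view, Math. Methods Stat. 8 (1999) 285–298.

[2] M. Cattaneo, A. Wiencierz, Likelihood-based Imprecise Regression, Int. J. Approx. Reason. 53 (2012) 1137–1154.

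[3] F. Chan, L. Mátyás, Á. Reguly, Modelling with discretized variables, arXiv:2403.15220, 2024.

[4] G. Cormode, T. Kulkarni, D. Srivastava, Answering range queries under local differential privacy, arXiv:1812.10942, 2018.

[5] Y. Dai, T. Lin, A. Slivkins, The power of two choices in dynamic pricing: as good as full feedback, instance-wise, arXiv:2611.10345, 2026.

[6] J. Ding, B. Ding, Interval privacy: a framework for privacy-preserving data collection, arXiv:2106.09565, 2021.

[7] E. Even-Dar, S. Mannor, Y. Mansour, Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems, J. Mach. Learn. Res. 7 (2006) 1079–1105.

[8] P. Groeneboom, T. Ketelaars, Estimators for the interval censoring problem, Electron. J. Stat. 5 (2011) 1797–1845.

[9] Yu.I. Ingster, I.A. Suslina, Nonparametric Goodness-of-Fit Testing Under Gaussian Models, Springer, 2003.

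[10] J. Kim, D. Pollard, Cube root asymptotics, Ann. Stat. 18 (1990) 191–219.

[11] M.G. Low, On nonparametric confidence intervals, Ann. Stat. 25 (1997) 2547–2554.

[12] C.F. Manski, E. Tamer, Inference on regressions with interval data on a regressor or outcome, Econometrica 70 (2002) 519–546.

[13] J. Robins, A.W. van der Vaart, Adaptive nonparametric confidence sets, Ann. Stat. 34 (2006) 229–253.

[14] P.J. Rousseeuw, A.M. Leroy, Robust Regression and Outlier Detection, Wiley, 1987.

[15] K. Takatsu, A.K. Kuchibhotla, Honest inference for stochastic optimization, arXiv:2501.07772, 2025.

[16] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.
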